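\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\E}{\mathbb{E}}

\title{Information Networks with Target Sets:\\ Edge Dynamics Can Take Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the information network model of Celis and Mousavifar, agents pay for directed edges and gain from the agents they can reach. Its edge dynamics repeatedly pick a random edge and add or delete it if its owner benefits. When listening is free and paths of any length count, these dynamics are conjectured to converge quickly. We show that the conjecture does not extend to the model with target sets, in which an agent values only some of the others.

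The slow instances are random. There is one large community and many communities of a large constant size, and every member values her own community and one randomly chosen outside source. Start with the small communities settled and the large one connected only internally. For every positive edge cost and almost every choice of sources, the dynamics on $n$ agents take $2^{\Theta(n)}$ rounds in expectation, although a stable network is never more than $n$ moves away. For costs below 1, we prove that the dynamics converge for all target sets, that one target per agent guarantees polynomial time, and that two allow exponential time. A modified instance gives an exponential bound for best-response dynamics with random tie-breaking. The original conjecture, in which everyone values everyone, remains open for costs above 1.
\end{abstract}

\section{Introduction}

Users of a network such as Twitter rarely follow every account they care about. Much of what they read is passed on by others, so when one user drops a link, others may have to find a replacement. A basic question about any strategic model of such a network is whether these adjustments die out in a reasonable time. If they do not, the stable networks of the model say little about what we should observe.

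We study this question in the model of Celis and Mousavifar \cite{CM}, in its directed setting with unbounded reach ($c_\ell=0$ and $k=\infty$ in their notation). This setting extends the one-way flow model of Bala and Goyal \cite{BG}. An instance has two ingredients:
\begin{enumerate}
\item the \emph{cost} $c>0$ that an agent pays for each of her outgoing edges, and
\item for each agent $v$, the \emph{target set} $T(v)$ of agents that she gains from reaching.
\end{enumerate}
In each round of the \emph{edge dynamics}, one random edge is added or deleted if this helps its owner. For the case in which everyone is a target, \cite{CM} gives a convergence theorem and conjectures that convergence is fast. Target sets are introduced there to account for homophily, communities and polarization.

We show that convergence with target sets can be exponentially slow, and that this needs no careful choice of preferences. In Section~\ref{sec:communities} we describe a population with $m$ information sources, one community of size $m$, and many communities of a large constant size $d$. Each member wants her own community and one random source. In Section~\ref{sec:convergence} we show that, for every $c$ and almost every choice of sources, the large community takes exponential time to settle when it joins the already settled small ones (Theorem~\ref{thm:main}). A constant fraction of all agents want to move throughout this time, although a short path to stability is always available.

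For $c<1$ we also find how many targets are needed for this to happen. The dynamics always converge, they do so in polynomial time with one target per agent, and they can take exponential time with two (Theorem~\ref{thm:cheap} and Corollary~\ref{cor:two}). Letting agents revise all their edges at once does not remove the problem (Theorem~\ref{thm:br}).

The cause is that members of the large community share everything they reach. A member who lacks her source usually obtains it by linking to a small community. That community supplies other sources too, so other members' links become redundant, and dropping those links loses further sources. In Section~\ref{sec:cover} we prove that this continues by comparing two quantities. A stable network needs at least of order $(m/d)\log d$ links, each indispensable to its owner. A potential function shows that, for an exponentially long time, the dynamics do not accumulate that many indispensable links.

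We do not settle the conjecture of \cite{CM} as originally stated, since our instances need agents with different interests. The main argument is in the body of the paper; the estimates for random sets and the remaining verifications are in the appendix.

\section{The Model \& Key Definitions}
\label{sec:model}

\subsection{Preliminaries and Notation}

A network $G$ is a directed graph on a set $V$ of $n$ agents. The edge $vx$ is \emph{owned} by $v$, and $R_G(v)$ denotes the set of agents that $v$ reaches by a directed path. Given target sets $T(v)\subseteq V\setminus\{v\}$, the utility of $v$ is
\[
U_G(v)=|R_G(v)\cap T(v)|-c\cdot|\{x: vx\in G\}|.
\]
We write $[m]=\{1,\dots,m\}$, and $w(S)=\sum_{i\in S}w(i)$ for a function $w$ on $[m]$.

\subsection{Dynamics}

An absent edge is \emph{addable} if adding it strictly increases its owner's utility. A present edge is \emph{removable} if deleting it does so. We call either change a \emph{move}.

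\begin{defn}[Edge Dynamics \cite{CM}]
Each round selects an ordered pair $vx$ of distinct agents, uniformly and independently. The edge $vx$ is added if it is addable and deleted if it is removable.
\end{defn}

Thus the next move is uniform among the available moves. If a move is available, one occurs within $n^2$ rounds in expectation.

\begin{defn}[Best-Response Dynamics]
Each round selects a uniformly random agent. She keeps her edges if they already maximize her utility given the edges of the others. Otherwise she switches to a uniformly random edge set that does.
\end{defn}

\subsection{Stability}

We call a network \emph{stable} if no edge is addable or removable. The fixed points of the best-response dynamics are the Nash equilibria. The two notions are identified in \cite{CM}, but with target sets they differ, since an agent may be able to replace two indispensable edges by one. Every Nash equilibrium is stable, so our lower bounds hold under either notion.

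\section{Networks of Communities}
\label{sec:communities}

\subsection{The Random Instance}

Let $q=1$ if $c<1$, and $q=\lfloor c\rfloor+2$ otherwise. Throughout, $d>q$ is a sufficiently large constant and $m\to\infty$. Constants in asymptotic notation may depend on $c$ and $d$.

\begin{defn}[Community Instance]
\label{def:instance}
The agents are partitioned into \emph{groups}: $m$ \emph{sources} of size $q$, indexed by $[m]$; $N=d^{10}m$ \emph{small communities} of size $d$; and one \emph{large community} of size $m$. Every member of every community \emph{picks} a source uniformly and independently. An agent's targets are the other members of her group and the members of the source she picked, if any.
\end{defn}

Note that $n=\Theta(m)$. Let $A_a\subseteq[m]$ be the set of sources picked in small community $a$, and let $W\subseteq[m]$ be the set picked in the large community. Put $\deg(i)=|\{a:i\in A_a\}|$.

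In the \emph{initial network} $G_0$, every group with at least two members is a directed cycle. In addition, for each small community $a$ and each $i\in A_a$, one member of $a$ who picked $i$ has an edge into source $i$. There are no other edges. Thus everyone outside the large community reaches all her targets, while the large community has no outside edges yet.

\subsection{The Cover Process}

We will see that the only edges that ever change are those leaving the large community. The following abstraction records them.

A \emph{link} has an \emph{anchor} $i\in W$, which is the source its owner picked, and a \emph{span}, which is the set of sources it leads to. A \emph{direct} link has span $\{i\}$. An \emph{indirect} link uses an index $a$ with $i\in A_a$ and has span $A_a$. A \emph{state} is a set of links with distinct anchors, no two of which use the same index.

In a given state, let $\mu(i)$ be the number of links whose span contains $i$. A link with anchor $i$ is \emph{removable} if $\mu(i)\ge2$, and a source $i\in W$ is \emph{uncovered} if $\mu(i)=0$. Let $r$ be the number of removable links and $u$ the number of uncovered sources.

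\begin{defn}[Cover Process]
A cover process is a Markov chain on states that stops when $r=u=0$. Otherwise, each step removes a removable link or adds a link anchored at an uncovered source, subject to two rules.
\begin{enumerate}
\item[(C1)] All removable links have the same probability of being removed, and this probability is at most $1/(r+u)$.
\item[(C2)] Given that a link is added with anchor $i$, it uses each index $a$ with $i\in A_a$ with probability at least $1/(\deg(i)+1)$, and it is direct with probability at least $1/(d\deg(i)+1)$.
\end{enumerate}
\end{defn}

Adding a link at an uncovered source keeps the anchors and indices distinct. By (C2), the new link is direct with probability at most $1/(\deg(i)+1)$.

\section{Convergence of Dynamics}
\label{sec:convergence}

We first show that convergence itself is never in doubt when edges are cheap. We then give the exponential bounds, which rest on the analysis of the cover process in Section~\ref{sec:cover}.

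\subsection{Cheap Edges}

\begin{thm}
\label{thm:cheap}
If $c<1$, then for all target sets and every initial network, some sequence of at most $2n^2$ moves leads to a stable network, and the edge dynamics converge with probability one.

If $c\le1$, and either $|T(v)|\le1$ for all $v$ or $T(v)=V\setminus\{v\}$ for all $v$, then they converge from every initial network in $O(n^5)$ rounds in expectation.
\end{thm}

The proof is in Appendix~\ref{app:other}.

\subsection{Edge Dynamics with Communities}

\begin{thm}
\label{thm:main}
For every $c>0$ and every sufficiently large $d$ there is $\gamma>0$ such that, with probability $1-o(1)$ over the picks, the edge dynamics on the community instance started from $G_0$ have the following properties.
\begin{enumerate}
\item With probability at least $1-e^{-\gamma n}$, in each of the first $e^{\gamma n}$ rounds at least $\gamma n$ agents have an addable or removable edge.
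\item Every network that can be reached is at most $n$ moves from a stable network.
\item The expected number of rounds until a stable network is reached is $2^{\Theta(n)}$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:reduction}, the sequence of moves is a cover process started from the empty state, and at least $r+u$ agents have a move. Theorem~\ref{thm:cover} now gives all three claims, because $2m\le n=\Theta(m)$ and each move takes at least one round, and at most $n^2$ in expectation.
\end{proof}

\begin{lem}
\label{lem:reduction}
Every network reachable from $G_0$ consists of $G_0$ and the links of a state. The moves of the edge dynamics form a cover process, and at least $r+u$ agents have a move.
\end{lem}

\begin{proof}
A direct link is realized by an edge into its anchor, and an indirect link by an edge into community $a$. In both cases the owner is a member of the large community who picked the anchor. Suppose the current network has this form.

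Nobody outside the large community reaches it, so these agents reach the same agents as in $G_0$, including all their targets. They add nothing. An agent who deletes her cycle edge loses all other members of her group, and there are more than $c$ of them. This holds in the large community too. A member of a small community who deletes her edge into a source loses its $q>c$ members, since her community has no other edge to it. Hence no edge of $G_0$ is removable.

Let $v$ belong to the large community and have pick $i$. She reaches her community, and she reaches source $i$ if and only if $\mu(i)\ge1$. If she owns a link, it is therefore removable exactly when $\mu(i)\ge2$. She has an addable edge exactly when $\mu(i)=0$. Its head may then be any of the $q$ members of source $i$, or any of the $d\deg(i)$ members of the communities $a$ with $i\in A_a$. So the form of the network is preserved.

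The owners of the $r$ removable links, together with one member for each of the $u$ uncovered sources, are distinct agents who have a move. As the next move is uniform, (C1) holds. Given an addition with anchor $i$, each eligible index has probability $d/(d\deg(i)+q)$ and the direct link has probability $q/(d\deg(i)+q)$. Since $1\le q\le d$, this gives (C2).
\end{proof}

\begin{cor}
\label{cor:two}
For $0<c<1$ there are instances with $|T(v)|\le2$ for all $v$ on which the edge dynamics take $2^{\Theta(n)}$ rounds in expectation from some initial network.
\end{cor}

\begin{proof}
Here each source is a single agent. Let each community member want only her source and her successor on the cycle. Deleting a cycle edge loses the successor, who is worth $1>c$. The rest of the proof of Lemma~\ref{lem:reduction} is unchanged.
\end{proof}

\subsection{Best-Response Dynamics}

Under best responses, a member of a small community might replace her two edges by a single edge to the large community. We modify the instance to prevent this.

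\begin{thm}
\label{thm:br}
For every $c>0$ there are arbitrarily large instances with target sets, and initial networks, from which the best-response dynamics reach a Nash equilibrium with probability one but take $2^{\Theta(n)}$ rounds in expectation.
\end{thm}

\begin{proof}
Fix picks for which Theorem~\ref{thm:cover} holds, and change the instance as follows.
\begin{enumerate}
\item For each source $i$, create an \emph{extra} small community whose single member picks $i$.
\item Add $q$ \emph{idle} members to every small community, including the extra ones. They pick no source, and they want and are wanted by the rest of their community.
\item Make two disjoint copies of the system of sources and small communities. Each member of the large community now wants her community and both copies of her source.
\item For each small community, create a \emph{broker} whose targets are the members of its two copies.
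\end{enumerate}
The initial network has cycles and edges into sources as in $G_0$, with the idle members of each community consecutive on its cycle. Each broker has one edge into each copy of her community, ending at the member who follows the last idle member.

By Lemma~\ref{lem:br}, the only changes are additions and deletions of edges from the large community to brokers, and these form a cover process. Edges to brokers of extra communities serve as direct links. We still have $n=\Theta(m)$, so Theorem~\ref{thm:cover} gives the result.
\end{proof}

\section{Analysis of the Cover Process}
\label{sec:cover}

We use the abbreviations
\[
L=m/d,\qquad \lambda=\ln d,\qquad D=Nd/m=d^{11},\qquad \sigma=104\lambda L .
\]

\begin{thm}
\label{thm:cover}
For every sufficiently large $d$ there is $\beta>0$ such that, with probability $1-o(1)$ over the picks, every cover process has the following properties. From the empty state, with probability at least $1-e^{-\beta m}$, it has $r+u\ge L$ throughout its first $e^{\beta m}$ steps. From any state, it stops within $2m$ steps with probability at least $(1+dD)^{-m}$. In particular, its expected duration from the empty state is $2^{\Theta(m)}$.
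\end{thm}

We need three properties of the picks. For $w:[m]\to[0,1]$, put
\[
h_w(i)=\frac1{\deg(i)+1}\sum_{a:\,i\in A_a}w(A_a\setminus\{i\}),
\qquad
\Bad(w)=\{i:\deg(i)<D/2\text{ or }h_w(i)<3\}.
\]
Decreasing $w$ can only enlarge $\Bad(w)$. In the next lemma, the sets $A_a$ in a family have distinct indices.

\begin{lem}
\label{lem:random}
With probability $1-o(1)$, the following hold.
\begin{enumerate}
\item[(P1)] The union of any family of at most $\lambda L/4$ sets $A_a$ misses at least $\lambda L$ sources in $W$.
\item[(P2)] For any family of $f\ge\sigma$ sets $A_a$, fewer than $\sigma$ sources lie in fewer than $f/(3L)$ of these sets.
\item[(P3)] Every $w:[m]\to[0,1]$ with $w([m])\ge16L$ has $|\Bad(w)|\le6L/d^3$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:random}. From now on we fix picks with these properties.

For a state with $s$ links, of which $y$ are direct, define
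\[
\Phi=\sum_{\text{anchors }i}\frac1{\mu(i)},\qquad
\Psi_1=\Phi+\frac sd,\qquad
\Psi_2=y+\frac{m-s}{d}.
\]
If the links were put in random order, $\Phi$ would be the expected number that come last among the links covering their own anchor. This is the sum behind the Caro--Wei bound for independent sets (see \cite{AS}). Each non-removable link contributes 1, so there are at most $\Phi$ of them. Since $s\le m$, the second terms in $\Psi_1$ and $\Psi_2$ lie in $[0,L]$.

Call a state \emph{safe} if $\Psi_1\le\lambda L/10$ and $\Psi_2\le\lambda L$.

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
The empty state is safe. Divide the steps into blocks of length $\lfloor L/d\rfloor$. By Lemma~\ref{lem:block}, a block that begins in a safe state has $r+u\ge L$ throughout, and ends in a safe state except with probability $e^{-\Omega(m)}$. For small enough $\beta$, a union bound over $\lceil e^{\beta m}\rceil$ blocks proves the first claim.

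For the second, start anywhere and suppose that every link added from then on is direct. No later span contains the anchor of such a link, so the link is never removed. Each source therefore receives at most one addition, and only the initial links can be removed. The process stops within $2m$ steps. By (C2) and the inequality of arithmetic and geometric means, this event has probability at least
\[
\prod_{i\in[m]}\frac1{1+d\deg(i)}\ge(1+dD)^{-m},
\]
where we used $\sum_i\deg(i)\le Dm$. Hence the expected duration is at most $2m(1+dD)^m$.
\end{proof}

It remains to prove Lemma~\ref{lem:block}. We first show that the process cannot stop while $\Phi$ is small.

\begin{lem}
\label{lem:active}
If $\Phi\le\lambda L/8$, then $r+u\ge L$.
\end{lem}

\begin{proof}
Suppose $r<L$. Then $s\le\Phi+r\le\lambda L/4$. By (P1), the indirect links miss at least $\lambda L$ sources in $W$. The direct links cover at most $s$ of these, so $u\ge3\lambda L/4\ge L$.
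\end{proof}

Next we compute how $\Phi$ changes. The \emph{weight function} of a state is
\[
w(i)=\frac1{\mu(i)(\mu(i)+1)}\quad\text{if $i$ is an anchor},\qquad w(i)=0\quad\text{otherwise}.
\]

\begin{lem}
\label{lem:drift}
Given that the next step is a removal, $\E[\Delta\Phi]\le0$. Given that it is an addition with anchor $i$, we have $\Delta\Phi\le1$ and $\E[\Delta\Phi]\le1-h_w(i)$.
\end{lem}

\begin{proof}
By (C1), it suffices for the first claim to sum $\Delta\Phi$ over all possible removals. We do so separately for the term of each anchor $j$. If $\mu(j)=1$, no removal affects the term. If $\mu(j)\ge2$, the link anchored at $j$ is removable, and removing it changes the term by $-1/\mu(j)$. At most $\mu(j)-1$ other removals affect the term, and each raises it by $1/(\mu(j)(\mu(j)-1))$. The total is at most zero.

A new link with anchor $i$ and span $S$ contributes 1 to $\Phi$. It lowers the term of every other anchor $j\in S$ by $w(j)$. Thus $\Delta\Phi=1-w(S\setminus\{i\})$, and (C2) gives the bound on the expectation.
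\end{proof}

So additions tend to lower $\Phi$ when the total weight is large. This happens well before $\Phi$ reaches the threshold of Lemma~\ref{lem:active}.

\begin{lem}
\label{lem:weight}
If $\Phi\ge\lambda L/20$ and $y\le\sigma$, then $w([m])\ge17L$.
\end{lem}

\begin{proof}
Let $K=10^4$. Anchors with $\mu\le K$ contribute at most $(K+1)\,w([m])$ to $\Phi$. If $s\le2\sigma$, the remaining anchors contribute at most $2\sigma/K$.

If $s>2\sigma$, there are $f=s-y\ge s/2>\sigma$ indirect links. By (P2), all but $\sigma$ anchors have $\mu\ge f/(3L)$, and these contribute at most $3Ls/f\le6L$. The other anchors with $\mu>K$ contribute at most $\sigma/K$.

Since $2\sigma/K\le\lambda L/40$, in both cases
\[
\frac{\lambda L}{20}\le\Phi\le(K+1)\,w([m])+\frac{\lambda L}{40}+6L .
\]
The claim follows when $\lambda=\ln d$ is large enough.
\end{proof}

One difficulty is left: the additions might concentrate on the few sources in $\Bad(w)$. However, a source can receive a second link only after its first is removed, and (C1) spreads the removals out.

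\begin{lem}
\label{lem:block}
Let $B=\lfloor L/d\rfloor$. From a safe state, the process makes at least $B$ further steps and has $r+u\ge L$ throughout them. With probability $1-e^{-\Omega(m)}$, the state after these steps is safe.
\end{lem}

\begin{proof}
A step changes $\mu$ at no more than $d$ sources, and changes each of $\Psi_1,\Psi_2$ by at most $d$. Over $B$ steps, each changes by at most $L$. Hence $\Phi\le\lambda L/10+L\le\lambda L/8$ throughout, and the first claim follows from Lemma~\ref{lem:active}.

Let $\Psi$ be one of $\Psi_1,\Psi_2$. If it starts at least $L$ below its bound in the definition of a safe state, it still satisfies that bound at the end. Suppose it does not. We construct sets $X_1\subseteq\dots\subseteq X_B$ of size at most $6L/d^3$, with $X_t$ determined before step $t$, such that:
\begin{enumerate}
\item[(a)] given the past, and given that step $t$ is a removal, or that it is an addition at a specified source outside $X_t$, we have $\E[\Delta\Psi]\le-1/(2d)$;
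\item[(b)] every addition has $\Delta\Psi\le2$.
\end{enumerate}

\textbf{The case $\Psi=\Psi_1$.}
Initially $\Phi\ge\lambda L/10-2L\ge\lambda L/20$ and $y\le\lambda L\le\sigma$. By Lemma~\ref{lem:weight}, the initial total weight is at least $17L$. Let $w_t^*$ be the pointwise minimum of the weight functions of the states visited in this block before step $t$. Weights lie in $[0,1/2]$ and each step alters at most $d$ of them, so $w_t^*([m])\ge16L$. Put $X_t=\Bad(w_t^*)$. These sets increase with $t$ and have the required size by (P3).

By Lemma~\ref{lem:drift}, a removal has $\E[\Delta\Psi_1]\le-1/d$. The current weight function is at least $w_t^*$, so an addition outside $X_t$ has $\E[\Delta\Psi_1]\le1-3+1/d$. Every addition has $\Delta\Psi_1\le1+1/d$. This proves (a) and (b).

\textbf{The case $\Psi=\Psi_2$.}
Let every $X_t$ be the set of sources with $\deg(i)<D/2$. It has the required size by (P3), applied to the constant function 1. Throughout the block $y\ge\lambda L-3L$, and at most $\lambda L/8$ links are non-removable. So at least $2L$ direct links are removable. As $r\le m$, a removal takes a direct link with probability at least $2/d$, and has $\E[\Delta\Psi_2]\le-2/d+1/d$. An addition outside $X_t$ has $\E[\Delta\Psi_2]\le2/D-1/d$, and every addition has $\Delta\Psi_2\le1$. Again (a) and (b) hold.

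\textbf{Summing over the block.}
Let $I_t$ indicate that step $t$ adds a link anchored in $X_t$, and let $J_t$ indicate that it removes one. For a fixed anchor, additions and removals alternate. Since the sets $X_t$ increase,
\begin{equation}
\label{eq:alternate}
\sum_{t=1}^B(I_t-J_t)\le|X_B|\le\frac{6L}{d^3}.
\end{equation}
By (C1) and $r+u\ge L$, the conditional probability that $J_t=1$ is at most $|X_t|/L\le6/d^3$. Let $\Delta_t\Psi$ be the change at step $t$, and put $Z_t=\Delta_t\Psi-3I_t+3J_t$. Then $|Z_t|\le2d$, and (a) and (b) give
\[
\E[Z_t\mid\text{past}]\le-\frac1{2d}+\frac{18}{d^3}\le-\frac1{4d}.
\]
By the Azuma--Hoeffding inequality (see Appendix~\ref{app:random}), $\sum_tZ_t\le-B/(8d)$ except with probability at most $\exp(-B/(512d^4))=e^{-\Omega(m)}$. In that case, by \eqref{eq:alternate}, the total change in $\Psi$ is at most
\[
-\frac{B}{8d}+\frac{18L}{d^3}\le-\frac{L}{16d^2}+\frac{18L}{d^3}<0 .
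\]
So $\Psi$ still satisfies its bound. A union bound over $\Psi_1$ and $\Psi_2$ completes the proof.
\end{proof}

\section{Discussion \& Future Work}

With target sets, short improving paths do not ensure that a network settles. In our instances, agents could always finish quickly by linking straight to their sources. They rarely do, because an intermediary serves them equally well and intermediaries are more numerous.

The main open question is still the conjecture of \cite{CM} for $T(v)=V\setminus\{v\}$ and $c>1$. Our proof uses differing interests in two places. The small communities ignore the large one, and a member drops her link even when others depend on it. Neither feature is directly available when interests are identical.

Our lower bounds also concern a particular initial network. We do not know how the community instance behaves from the empty or the complete network. Finally, the proof needs a very large $d$, and we made no attempt to optimize the constants. It would be interesting to find the community size and density at which convergence first becomes slow.

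\section{Other Related Work}

Bala and Goyal \cite{BG} introduced the one-way flow model and proved convergence of simultaneous best responses with inertia for identical agents. Galeotti \cite{Gal} studied equilibria when values and costs vary between agents; target sets are the case of values in $\{0,1\}$ and a common cost. Derks, Kuipers, Tennekes and Thuijsman \cite{DKTT} let agents add, remove or replace one link at a time, and proved convergence with probability one for an axiomatically defined class of payoffs. Together with \cite{CM}, theirs is the closest work to ours. We are not aware of an earlier superpolynomial lower bound for a one-way flow instance on which the dynamics are certain to converge.

In other network formation games, improving moves are known to cycle. Examples are given by Laoutaris, Rajaraman, Sundaram and Teng \cite{LRST} for directed networks of bounded degree, and by Kawald and Lenzner \cite{KL} for undirected network creation. A cycle alone does not make random dynamics slow, since they may leave it quickly.

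Exponential gaps between the shortest improving path and random play are known in other settings. Ackermann, Goldberg, Mirrokni, R\"oglin and V\"ocking \cite{AGMRV} proved one for two-sided matching markets, using specially constructed preferences. Penna and Viennot \cite{PV} gave an exponential lower bound for coordination games in which many agents update at once. In Theorem~\ref{thm:main}, agents update one at a time and their outside interests are drawn at random.

\appendix

\section{Properties of Random Picks}
\label{app:random}

We use three standard inequalities (see \cite{McD}).
\begin{itemize}
\item \emph{Chernoff.} A binomial variable with mean $M$ is at most $M/2$ with probability at most $e^{-M/8}$.
\item \emph{Bounded differences.} Suppose a function of $j$ independent variables changes by at most $b$ when one variable changes. Then it deviates from its mean by $x$ or more with probability at most $2\exp(-2x^2/(jb^2))$.
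\item \emph{Azuma--Hoeffding.} If $|Z_t|\le b$ and $\E[Z_t\mid\text{past}]\le-\varepsilon<0$ for $t\le B$, then $\sum_{t\le B}Z_t\ge-\varepsilon B/2$ with probability at most $\exp(-\varepsilon^2B/(8b^2))$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
\textbf{(P1).}
We have $\E|W|\ge(1-1/e)m$, so $|W|\ge m/2$ with probability $1-o(1)$ by bounded differences. Fix such a $W$; it is independent of the sets $A_a$. It suffices to consider families of exactly $f=\lfloor\lambda L/4\rfloor$ sets. One such family is determined by $fd\le\lambda m/4$ independent picks. The expected number of sources in $W$ that it misses is at least
\[
\frac m2\Bigl(1-\frac1m\Bigr)^{\lambda m/4}\ge\frac{m}{3d^{1/4}} .
\]
Each pick changes this number by at most one. So it falls below $m/(6d^{1/4})$ with probability at most $2\exp(-2m/(9\lambda\sqrt d))$. The number of families is at most $(eN/f)^f\le d^{11f}\le\exp(3\lambda^2m/d)$. For large $d$, the union bound is $o(1)$ and $m/(6d^{1/4})\ge\lambda L$.

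\textbf{(P2).}
Fix a family of $f\ge\sigma$ sets, and a set $Z$ of $z=\lceil\sigma\rceil\le f$ sources. The number of members of these $f$ communities who pick a source in $Z$ is binomial with mean $fz/L$. It is at most $fz/(2L)$ with probability at most $\exp(-fz/(8L))\le d^{-13f}$. There are at most $(eN/f)^f(em/z)^z\le d^{12f}$ choices of the family and $Z$. Summing over $f\ge\sigma$ shows that, with probability $1-o(1)$, the count exceeds $fz/(2L)$ for all choices.

The expected number of pairs of agents who share both a small community and a pick is at most $Nd^2/m=O(1)$. With probability $1-o(1)$ there are at most $L$ such pairs. Then, for every family and $Z$ as above,
\[
\sum_{a\text{ in the family}}|A_a\cap Z|\ge\frac{fz}{2L}-L\ge\frac{fz}{3L}.
\]
So every set of $z$ sources has a member that lies in at least $f/(3L)$ sets of the family. This is (P2).

\textbf{(P3).}
Put $\delta=L/d^3$, so that $D\delta=N/d^3$. For $X,Z\subseteq[m]$, define
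\[
P(X)=\sum_{a}|A_a\cap X|,\qquad
Q(X,Z)=\sum_a\bigl|\{(i,j)\in X\times Z: i\ne j,\ i,j\in A_a\}\bigr| .
\]
Each is a sum of $N$ independent terms in $[0,d^2]$. It deviates from its mean by more than $D\delta$ with probability at most $2\exp(-2N/d^{10})=2e^{-2m}$. There are $2^m+4^m$ such sums, so with probability $1-o(1)$ none deviates by that much. Assume this.

We have $P(X)=\sum_{i\in X}\deg(i)$, and its mean lies between $(1-o(1))D|X|$ and $D|X|$. Taking $X$ to be the sources with $\deg(i)<D/2$ shows that there are at most $3\delta$ of them. In the same way, at most $\delta$ sources have $\deg(i)>2D$.

Now let $w([m])\ge16L$, and let $X$ be the set of sources with $\deg(i)\le2D$ and $h_w(i)<3$. Then
\[
S:=\sum_{i\in X}\ \sum_{a:\,i\in A_a}w(A_a\setminus\{i\})\le3(2D+1)|X|\le7D|X| .
\]
Two given sources both lie in $A_a$ with probability $p=(1+o(1))d(d-1)/m^2$. Hence $Np\ge D/(2L)$ and $Npm=O(1)$, and the mean of $Q(X,Z)$ is at least $Np(|X||Z|-m)$. Integrating over the level sets of $w$ gives
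\[
S=\int_0^1Q\bigl(X,\{j:w(j)>x\}\bigr)\,dx
\ge Np\bigl(|X|\,w([m])-m\bigr)-D\delta
\ge8D|X|-O(1)-D\delta .
\]
The two bounds on $S$ give $|X|\le2\delta$ for large $m$. Therefore $|\Bad(w)|\le3\delta+\delta+2\delta=6\delta$.
\end{proof}

\section{Other Proofs}
\label{app:other}

\begin{proof}[Proof of Theorem~\ref{thm:cheap}]
Let $c<1$. An edge is addable exactly when it gains its owner a target, and removable exactly when deleting it loses her none. Call $vx$ a \emph{target edge} if $x\in T(v)$.

First, repeat the following for as long as possible. If some agent misses a target, add the target edge to it; otherwise, delete a removable edge that is not a target edge. No pair changes twice, so this takes at most $n^2$ moves. Afterwards everyone reaches all her targets, and only target edges are removable.

Second, delete removable target edges one at a time. When $vx$ is deleted, $v$ still reaches $x$, so nobody's reachable set changes. Thus no edge becomes addable. An edge that its owner needed is still needed, since deletions create no new paths. After at most $n^2$ more moves the network is stable. As such a path exists from every network, and there are finitely many networks, the dynamics converge with probability one.

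For the second claim, it suffices to show that the expected number of additions is $O(n^3)$. Indeed, deletions exceed additions by at most $n^2$, and each move takes at most $n^2$ rounds in expectation.

Suppose everyone is a target and $c\le1$. A deletion then changes nobody's reachable set, and an addition increases the number of reachable pairs. So there are at most $n^2$ additions.

Suppose $|T(v)|\le1$ for all $v$. If $c=1$ there are no additions, so let $c<1$, and let $T(v)=\{x\}$. Given that the next move is an addition by $v$, it is the edge $vx$ with probability at least $1/n$. While she holds $vx$, she adds nothing and all her other edges are removable. With probability at least $1/n$, all of those edges are selected before $vx$ is selected again. She is then left with $vx$ alone and never moves again. Thus each addition by $v$ is her last with conditional probability at least $1/n^2$, and she makes at most $n^2$ additions in expectation.
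\end{proof}

\begin{lem}
\label{lem:br}
On the instance in the proof of Theorem~\ref{thm:br}, the changes made by the best-response dynamics form a cover process started from the empty state.
\end{lem}

\begin{proof}
Suppose the network is the initial one together with the links of a state, each realized by an edge to a broker. Everyone outside the large community reaches all her targets, so she can gain only by using fewer edges. An agent with one edge has more than $c$ targets, and an agent with two has more than $2c$. Thus dropping all edges never helps, and it remains to rule out replacing two edges by one.

A broker owns the only edges that enter the two copies of her community, and neither copy reaches the other. With one edge she loses a whole copy, which has more than $c$ members.

Let $v$ be a member of a small community who owns a cycle edge and an edge into a source. Consider the stretch of her cycle from her successor to the last idle member. Her own edge is the only one that enters it. If her single new edge ends outside the stretch, she loses the $q$ idle members. If it ends inside, she loses the $q$ members of her source, since her community has no other edge to it. As $q>c$, she does not gain. Hence nobody outside the large community moves.

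Now let $v$ belong to the large community and have pick $i$. To reach all her targets she needs the edge to her successor, who has no other incoming edge. If the links of the other members cover $i$, this edge alone is her unique best response. She therefore deletes her link if she has one.

If the other links do not cover $i$, a single edge leaves her without either her community or both copies of her source. Each loss exceeds $c$, and with no edge she suffers both. Her best responses therefore consist of the edge to her successor and one edge to an agent who reaches both copies of $i$. These agents are the $\deg(i)$ brokers of the original communities with $i\in A_a$, and the broker of the extra community for $i$. If she already owns a link, she keeps it. Otherwise $i$ is uncovered, and she adds each of these $\deg(i)+1$ links with equal probability. This gives (C2).

Finally, the next agent to change her edges is uniform among those who are not playing a best response. There are at least $r+u$ of them, and each removable link belongs to exactly one. This gives (C1).
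\end{proof}

\end{document}
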